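# Stage-wise Conservative Linear Bandits: An Elementary Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stage-wise conservative linear bandit, every action must earn a prescribed fraction of the expected reward of a baseline. Moradipari, Thrampoulidis and Alizadeh (2020) showed that their algorithm SCLTS meets this requirement with regret $\mathcal O(\sqrt T\log^{3/2}T)$ and resorts to the baseline only $\mathcal O(\log T)$ times. Their proof imports the general analysis of linear Thompson Sampling and the matrix Azuma inequality. We give a short, elementary proof that needs neither. For the sampling rounds, we show that the instantaneous regret is predictable up to one confidence width. For the conservative rounds, we measure the fluctuation of the Gram matrix in the Frobenius norm, which removes all matrix concentration theory. The algorithm and assumptions are unchanged, and both bounds become slightly sharper.

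## 1 Introduction

A learner that assigns treatments or makes recommendations often has to perform acceptably in each round, and not just on average. Khezeli and Bitar (2019) modeled this by a linear bandit with a lower bound on every expected reward. Moradipari, Thrampoulidis and Alizadeh (2020), henceforth MTA, designed the algorithm SCLTS for this problem. Their main result has two parts: a bound on the regret of the Thompson Sampling rounds (their Theorem 3.2) and a logarithmic bound on the number of other rounds (their Theorem 3.3).

In this paper we prove both parts from first principles, each with one scalar supermartingale and Markov's inequality. The only result we quote is the standard confidence ellipsoid. The two theorems assume that the ellipsoid is valid, so even this result is not used in their proofs. The argument also covers side constraints with bandit feedback (Section 3.1) and unknown baseline rewards (Section 4).

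### 1.1 The Linear Bandit Problem with Stage-wise Constraints

**Linear bandit.** In round $t$ the learner picks $x_t\in\mathcal X\subset\mathbb R^d$ and sees $y_t=\langle x_t,\theta_\star\rangle+\xi_t$, where $\theta_\star$ is fixed and unknown.

**Baseline actions and stage-wise constraint.** Before choosing, she is shown an action $x_{b_t}\in\mathcal X$ and its mean reward $r_{b_t}=\langle x_{b_t},\theta_\star\rangle$. For a given $\alpha\in(0,1)$, her action is *safe* if
$$\langle x_t,\theta_\star\rangle\ge(1-\alpha)r_{b_t}.\tag{1}$$

**Regret.** Let $x_\star$ maximize $\langle x,\theta_\star\rangle$ over $\mathcal X$, with value $r_\star$. Write $\Delta(x)=r_\star-\langle x,\theta_\star\rangle$. The regret is $R(T)=\sum_{t=1}^T\Delta(x_t)$.

### 1.2 Previous work

**Linear Thompson Sampling.** Frequentist bounds based on a constant probability $p$ of optimism are due to Agrawal and Goyal (2013) and Abeille and Lazaric (2017). MTA verify optimism and refer to the latter paper for the rest. That argument uses the gradient of the support function and the law of the sample conditioned on optimism. It then passes from expected to realized confidence widths by a martingale inequality.

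Two later treatments are closest to ours. Janz et al. (2024) generalize the argument to a high-probability master theorem for a fixed action set, with dependence $1/p$. Hamidi and Bayati (2020) bound the expected regret by working with squared regrets and comparing with the largest lower confidence bound. Our quantity $m_t$ is a variant of such pessimistic benchmarks, and we also sum squares. The determinant estimate we use is the usual elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

**Conservativeness and safety.** Wu et al. (2016) and Kazerouni et al. (2017) constrain the cumulative reward, and the regret decomposition below comes from the latter. For stage-wise constraints, Khezeli and Bitar (2019), MTA, and Afsharrad et al. (2025) all control the Gram matrix by the matrix Azuma inequality of Tropp (2012). Matrix Chernoff bounds serve the same purpose in Amani et al. (2019); see Abeille et al. (2025) for an adapted version. Such bounds rest on trace inequalities for the matrix exponential, such as Lieb's concavity theorem. We need only Azuma's inequality for Euclidean vectors. This inequality and the use of $\cosh$ to prove it are known (Pinelis, 1994; see also Kallenberg and Sztencel, 1991), and we include the short proof.

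We keep from MTA the basic facts in Lemma 2.2, the test for optimism, and the idea that conservative rounds raise the least eigenvalue of the Gram matrix. All of these are proved again here. The simplifications are:

1. A pathwise inequality, $|\Delta(x_t)-m_t|\le w_t$, compares the regret with a predictable number using only the realized width $w_t$. No gradient, conditioned sampling law or expected width appears, and changes in the safe set need no attention.
2. The increments of the Gram matrix obey the same bound in the Frobenius norm that MTA use in the operator norm. We can therefore treat them as ordinary vectors.
3. We stop at a deterministic number of conservative rounds. This avoids both concentration with a random number of terms and the subsequent quadratic inequality.

### 1.3 Model Assumptions

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and $a\wedge b=\min(a,b)$, and $\|\cdot\|_F$ is the Frobenius norm. The $\sigma$-algebra $\mathcal F_{t-1}$ contains everything from rounds before $t$, together with $x_{b_t}$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The assumptions are those of MTA.

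**Assumption 1.** $\mathbb E[e^{s\xi_t}\mid\mathcal F_{t-1},x_t]\le e^{s^2R^2/2}$ for all $s\in\mathbb R$.

**Assumption 2.** $\|\theta_\star\|_2\le S$.

**Assumption 3.** $\mathcal X$ is compact, convex and contains the unit ball. Every $x\in\mathcal X$ has $\|x\|_2\le L$ and $\langle x,\theta_\star\rangle\le1$.

**Assumption 4.** For all $t$, $0\le\kappa_l\le r_\star-r_{b_t}\le\kappa_h$ and $0<r_l\le r_{b_t}\le r_h$.

In particular $0<r_\star\le1\wedge LS$ and $x_\star\neq0$.

## 2 The SCLTS Algorithm

Fix $T$, $\lambda\ge1$, $\delta\in(0,1)$ and $0<\delta'\le\delta/(4T)$. This range includes both values of $\delta'$ that appear in MTA. The symbols in the algorithm are defined in Section 2.1.

> **Algorithm 1 (SCLTS, due to MTA).** For $t=1,\dots,T$:
>
> 1. Draw $\eta_t$ and set $\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t$.
> 2. If $\mathcal X_t^s\ne\emptyset$ and $\lambda_{\min}(V_t)\ge k_t$, play $x_t\in\arg\max_{x\in\mathcal X_t^s}\langle x,\tilde\theta_t\rangle$, breaking ties measurably.
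> 3. Otherwise play the conservative action $x_t=(1-\rho)x_{b_t}+\rho\zeta_t$.
> 4. Observe $y_t$.

### 2.1 Algorithm description

The Gram matrix, estimate and confidence radius are
$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_s,\qquad \beta_t=R\sqrt{d\log\frac{1+tL^2/\lambda}{\delta'}}+\sqrt\lambda S.$$
Let $\mathcal E_t=\{v:\|v-\hat\theta_t\|_{V_t}\le\beta_t\}$, and let $\mathcal E$ be the event that $\theta_\star\in\mathcal E_t$ for all $t\le T$.

**Proposition 2.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Under Assumptions 1–3, for $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, all $t$ satisfy*
$$\|\hat\theta_t-\theta_\star\|_{V_t}\le R\sqrt{d\log(1+tL^2/\lambda)+2\log(1/\epsilon)}+\sqrt\lambda S.$$
*In particular, $\mathbb P(\mathcal E)\ge1-(\delta')^{d/2}$.*

The vector $\eta_t$ is independent of $\mathcal F_{t-1}$. Its law has the two properties introduced by Abeille and Lazaric (2017). There are constants $p,c,c'>0$ such that, for every unit vector $u$ and every $\epsilon\in(0,1)$,
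$$\mathbb P(\langle u,\eta_t\rangle\ge1)\ge p,\qquad \mathbb P\Big(\|\eta_t\|_2\le\sqrt{cd\log(c'd/\epsilon)}\Big)\ge1-\epsilon.\tag{2}$$
Applying the first property to $\pm u$ gives $p\le1/2$. The second presupposes $c'd\ge1$.

#### 2.1.1 The estimated safe action set

The safe set and the eigenvalue threshold are
$$\mathcal X_t^s=\{x\in\mathcal X:\langle x,v\rangle\ge(1-\alpha)r_{b_t}\ \ \forall v\in\mathcal E_t\},\qquad k_t=\Big(\frac{2L\beta_t}{\kappa_l+\alpha r_l}\Big)^2.$$
The set $\mathcal X_t^s$ is compact and predictable. The choice between steps 2 and 3 is also predictable.

#### 2.1.2 Conservative actions

The mixing weight is $\rho=\alpha r_l/(S+r_h)\in(0,1)$. The vector $\zeta_t$ is independent of $\mathcal F_{t-1}$, with $\|\zeta_t\|_2=1$, mean zero and covariance $\Sigma_t\succeq\sigma^2I$, where $\sigma>0$. Necessarily $\sigma\le1$. Conservative actions belong to $\mathcal X$ by Assumption 3.

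**Lemma 2.2.** *On $\mathcal E$, for every $t\le T$:*

*(i) $x_t$ is safe, and hence $\Delta(x_t)\le r_\star$.*

*(ii) If $\lambda_{\min}(V_t)\ge k_t$, then $x_\star\in\mathcal X_t^s$, and hence round $t$ is not conservative.*

The proof is in Appendix A.

## 3 Regret Analysis

Let $N_T^c$ be the set of conservative rounds up to $T$, and $N_T$ the set of remaining rounds. Assumptions 1–4 are in force throughout.

**Proposition 3.1.**
$$R(T)\le\underbrace{\sum_{t\in N_T}\Delta(x_t)}_{\text{Term I}}+\underbrace{|N_T^c|\,\big(\kappa_h+\rho(r_h+S)\big)}_{\text{Term II}}.$$

To bound Term I, put
$$\gamma=\beta_T\sqrt{cd\log\frac{c'd}{\delta'}},\quad G=\beta_T+\gamma,\quad \Lambda=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\quad K=\frac{r_\star^2}{\log(1+r_\star^2/G^2)}.$$
Since $\log(1+u)\ge u/(1+u)$, we have $K\le G^2+r_\star^2\le G^2+1$.

**Theorem 3.2.** *On $\mathcal E$, outside an event of probability at most $\delta/2$,*
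$$\text{Term I}\le\Big(1+\sqrt{\frac8p}\Big)\sqrt{KT\Lambda}+r_\star\sqrt{\frac{2T}p\log\frac4\delta}.\tag{3}$$

**Remark 3.1.** The bound stated by MTA is
$$\text{Term I}\le\Big(\beta_T+\gamma_C\big(1+\tfrac4p\big)\Big)\sqrt{2Td\log\Big(1+\frac{TL^2}\lambda\Big)}+\frac{4\gamma_C}p\sqrt{\frac{8TL^2}\lambda\log\frac4\delta},\tag{4}$$
where $\gamma_C=(1+2/C)\gamma$ and the constant $C$ is left unspecified. Appendix D derives (4) from Theorem 3.2, for all $\lambda,L\ge1$, whenever $c(1+2/C)^2\ge1$. Thus $C=2\sqrt c$ always works. Every $C>0$ works if $c\ge1$, as with the usual Gaussian constants $c=c'=2$. The bound (3) also improves $1/p$ to $1/\sqrt p$.

We turn to Term II.

**Theorem 3.3.** *Let $h=2\rho(1-\rho)L+2\rho^2$ and $\ell=\log\frac{d\wedge2}\delta$. On $\mathcal E$, outside an event of probability at most $\delta$,*
$$|N_T^c|\le\Big(\frac{2L\beta_T}{\rho\sigma(\kappa_l+\alpha r_l)}\Big)^2+\frac{2h^2\ell}{\rho^4\sigma^4}+\frac{2Lh\beta_T\sqrt{8\ell}}{\rho^3\sigma^3(\kappa_l+\alpha r_l)}.\tag{5}$$

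**Remark 3.2.** This is the bound of MTA, with the same constants and with $\ell$ in place of their $\log(d/\delta)\ge\ell$. The exceptional events in the two theorems come from the algorithm's randomization. The original proofs need such events too, although the original statements leave them implicit.

Altogether, with probability at least $\mathbb P(\mathcal E)-3\delta/2$, every action is safe and both (3) and (5) hold. For $d\ge2$ this probability is at least $1-2\delta$. With $\delta'=\delta/(4T)$, Term I is $\mathcal O(d^{3/2}\log^{1/2}d\;\sqrt T\log^{3/2}T)$ and Term II is $\mathcal O(\log T)$.

The idea behind Theorem 3.2 is that, up to one confidence width, the regret of a round is determined before $\eta_t$ is drawn. The draw is then optimistic with probability at least $p$, and an optimistic round has small regret. The predetermined values are therefore small on a random sample of rounds, which forces them to be small overall.

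For Theorem 3.3, $n$ conservative rounds add at least $n\rho^2\sigma^2I$ to the Gram matrix in conditional mean, with a fluctuation of order $h\sqrt n$. Once the difference reaches $k_T$, no further round is conservative. The proofs are in Appendices B and C.

**Remark 3.3 (SCLUCB).** The UCB variant of MTA maximizes $\langle x,v\rangle$ over $\mathcal X_t^s\times\mathcal E_t$ in step 2. On $\mathcal E$, Lemma 2.2 gives $\Delta(x_t)\le r_\star\wedge2\beta_T\|x_t\|_{V_t^{-1}}$ for $t\in N_T$. Inequality (11) below, with $G=2\beta_T$, then gives $\text{Term I}\le\sqrt{(4\beta_T^2+1)T\Lambda}=\mathcal O(d\sqrt T\log T)$. Theorem 3.3 and its proof are unchanged.

### 3.1 Additional Side Constraint with Bandit Feedback

Suppose the constraint is $\langle x_t,\mu_\star\rangle\ge(1-\alpha)q_{b_t}$, where $q_{b_t}=\langle x_{b_t},\mu_\star\rangle$ is known and $\langle x_t,\mu_\star\rangle$ is observed with $R$-sub-Gaussian noise. Assume $\|\mu_\star\|_2\le S$, $0<q_l\le q_{b_t}\le q_h$ and $\langle x_\star,\mu_\star\rangle-q_{b_t}\ge\nu_l\ge0$. The algorithm SCLTS-BF of MTA builds its safe set from an ellipsoid for $\mu_\star$, and uses $(q_l,q_h,\nu_l)$ in place of $(r_l,r_h,\kappa_l)$.

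When both ellipsoids are valid, the proof of Lemma 2.2, applied to $\mu_\star$, gives safety and part (ii). The cap $\Delta(x_t)\le r_\star$ becomes $\Delta(x_t)\le2LS$. Since Appendix B uses $r_\star$ only as a cap, (3) holds with $2LS$ in place of $r_\star$, including in $K$. The bound (5) holds with the substituted constants, and each conservative round costs at most $2LS$.

## 4 Unknown Baseline Reward

When $r_{b_t}$ is not revealed, the algorithm SCLTS2 of MTA takes $r_h=1$, the threshold $(2-\alpha)^2k_t$, and the safe set
$$\mathcal Z_t^s=\Big\{x\in\mathcal X:\min_{v\in\mathcal E_t}\langle x,v\rangle\ge(1-\alpha)\max_{v\in\mathcal E_t}\langle x_{b_t},v\rangle\Big\}.$$
On $\mathcal E$ we have $\mathcal Z_t^s\subseteq\mathcal X_t^s$, so Lemma 2.2(i) persists. Part (ii) holds with the new threshold, because (7) below gives
$$\min_{v\in\mathcal E_t}\langle x_\star,v\rangle-(1-\alpha)\max_{v\in\mathcal E_t}\langle x_{b_t},v\rangle\ge\kappa_l+\alpha r_l-\frac{2(2-\alpha)L\beta_t}{\sqrt{\lambda_{\min}(V_t)}}.$$
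Apart from that lemma, our proofs use only compactness and predictability of the safe set. Hence (3) holds as it stands, and (5) holds with $(2-\alpha)\beta_T$ in place of $\beta_T$. This recovers Theorem 4.1 of MTA.

## 5 Conclusion

The guarantees of SCLTS follow from two elementary facts. The regret of a sampling round is predictable up to its confidence width, and the fluctuation of the Gram matrix can be controlled as a Euclidean vector. These facts replace the two general theories used in the original proof. They also improve the dependence on $p$ and remove the dimension from the logarithm $\ell$.

## A Proofs of Lemma 2.2 and Proposition 3.1

A conservative action satisfies
$$\langle x_t,\theta_\star\rangle\ge r_{b_t}-\rho(r_h+S)=r_{b_t}-\alpha r_l\ge(1-\alpha)r_{b_t}.\tag{6}$$
The first inequality proves Proposition 3.1. Every other action lies in $\mathcal X_t^s$ and is therefore safe on $\mathcal E$. Safe actions have positive mean reward, which proves (i).

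On $\mathcal E$, every $v\in\mathcal E_t$ has $\|v-\theta_\star\|_{V_t}\le2\beta_t$. Hence
$$|\langle x,v-\theta_\star\rangle|\le\frac{2L\beta_t}{\sqrt{\lambda_{\min}(V_t)}}\qquad(x\in\mathcal X,\ v\in\mathcal E_t).\tag{7}$$
If $\lambda_{\min}(V_t)\ge k_t$, this gives $\langle x_\star,v\rangle\ge r_\star-\kappa_l-\alpha r_l\ge(1-\alpha)r_{b_t}$ for all $v\in\mathcal E_t$, which proves (ii). ∎

## B Proof of Theorem 3.2

Define
$$w_t=r_\star\wedge G\|x_t\|_{V_t^{-1}},\qquad m_t=r_\star\wedge\min_{x\in\mathcal X_t^s}\big\{\Delta(x)+G\|x\|_{V_t^{-1}}\big\},$$
except that $m_t=0$ on conservative rounds. Let $Z_t$ be the indicator of $\langle V_t^{-1/2}x_\star,\eta_t\rangle\ge\|x_\star\|_{V_t^{-1}}$. Whether or not $\mathcal E$ occurs, $m_t\in[0,r_\star]$ is predictable, and $\mathbb E_tZ_t\ge p$ by (2).

**Step 1: the regret is predictable up to $w_t$.** By (2), outside an event of probability $T\delta'\le\delta/4$, we have $\beta_t\|\eta_t\|_2\le\gamma$ for all $t\le T$. In this step assume that this holds and that $\mathcal E$ occurs. Then $\|\tilde\theta_t-\theta_\star\|_{V_t}\le G$.

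Let $t\in N_T$ and $x\in\mathcal X_t^s$. Since $\langle x_t-x,\tilde\theta_t\rangle\ge0$,
$$\Delta(x_t)\le\Delta(x)+\langle x-x_t,\theta_\star-\tilde\theta_t\rangle\le\Delta(x)+\langle x,\theta_\star-\tilde\theta_t\rangle+G\|x_t\|_{V_t^{-1}}.\tag{8}$$
The last inner product is at most $G\|x\|_{V_t^{-1}}$. Minimize over $x$, and use $\Delta(x_t)\le r_\star$ and the subadditivity of $z\mapsto r_\star\wedge z$ on $[0,\infty)$. This gives $\Delta(x_t)\le m_t+w_t$. Taking $x=x_t$ in the definition of $m_t$ gives $m_t\le\Delta(x_t)+w_t$.

If $Z_t=1$, then
$$\langle x_\star,\tilde\theta_t-\hat\theta_t\rangle\ge\beta_t\|x_\star\|_{V_t^{-1}}\ge\langle x_\star,\theta_\star-\hat\theta_t\rangle.$$
By Lemma 2.2(ii) we may take $x=x_\star$ in (8), which now yields $\Delta(x_t)\le w_t$. We have shown that
$$|\Delta(x_t)-m_t|\le w_t\quad(t\in N_T),\qquad Z_tm_t\le2w_t\quad(t\le T).\tag{9}$$

**Step 2: optimistic rounds control all rounds.** Let $z_t=m_t^2/r_\star^2\in[0,1]$. As $e^{-z}\le1-z/2$ on $[0,1]$,
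$$\mathbb E_te^{-Z_tz_t}\le1-pz_t/2\le e^{-pz_t/2}.$$
Thus $\mathbb E\exp\sum_{t\le T}(p/2-Z_t)z_t\le1$. By Markov's inequality, outside an event of probability $\delta/4$,
$$\sum_{t\le T}m_t^2\le\frac2p\Big(\sum_{t\le T}Z_tm_t^2+r_\star^2\log\frac4\delta\Big).\tag{10}$$

**Step 3: summing the widths.** The function $u/\log(1+u)$ is increasing, and $w_t\le r_\star$. Therefore
$$w_t^2\le K\log(1+w_t^2/G^2)\le K\log\big(1+\|x_t\|_{V_t^{-1}}^2\big)=K\log\frac{\det V_{t+1}}{\det V_t}.$$
The right side telescopes, and $\det V_{T+1}\le(\operatorname{tr}V_{T+1}/d)^d\le(\lambda+TL^2/d)^d$. Hence
$$\sum_{t\le T}w_t^2\le K\Lambda.\tag{11}$$

By (9)–(11), $\sum_tm_t^2\le\frac8pK\Lambda+\frac2pr_\star^2\log\frac4\delta$. By (9) and Cauchy–Schwarz,
$$\text{Term I}\le\sqrt{T\textstyle\sum_tw_t^2}+\sqrt{T\textstyle\sum_tm_t^2}.$$
Substituting the two bounds gives (3). ∎

## C Proof of Theorem 3.3

We use Azuma's inequality in the following form, proved in Section C.1.

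**Lemma C.1.** *Let $U_1,\dots,U_T$ be adapted random vectors in a Euclidean space, with $\mathbb E_tU_t=0$ and $\|U_t\|\le h_t$. Suppose the $h_t$ are predictable and $\sum_th_t^2\le v$ for a constant $v>0$. Then $M=\sum_tU_t$ satisfies*
$$\mathbb P(\|M\|\ge u)\le2e^{-u^2/(2v)}\qquad(u>0).$$
*If the $U_t$ are real, then also $\mathbb P(M\le-u)\le e^{-u^2/(2v)}$.*

Put $a=\rho^2\sigma^2\le1$. The right side of (5) equals
$$n_\star=\Big(\sqrt{k_T/a}+h\sqrt{2\ell}/a\Big)^2.$$
Let $n=\lfloor n_\star\rfloor$, and let $\chi_t$ be the indicator that $t$ is one of the first $n$ conservative rounds. It is predictable, and $\sum_t\chi_t\le n_\star$. Set
$$U_t=\chi_t\big(x_tx_t^\top-\mathbb E_t[x_tx_t^\top]\big),\qquad M=\sum_{t\le T}U_t.$$
When $\chi_t=1$, we have $\mathbb E_t[x_tx_t^\top]=(1-\rho)^2x_{b_t}x_{b_t}^\top+\rho^2\Sigma_t\succeq aI$, and
$$U_t=\rho(1-\rho)\big(x_{b_t}\zeta_t^\top+\zeta_tx_{b_t}^\top\big)+\rho^2\big(\zeta_t\zeta_t^\top-\mathbb E[\zeta_t\zeta_t^\top]\big).$$
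Since $\|xy^\top\|_F=\|x\|_2\|y\|_2$, the triangle inequality gives $\|U_t\|_F\le h\chi_t$.

Apply Lemma C.1 in the Frobenius norm with $v=h^2n_\star$, using the one-sided form if $d=1$. The Frobenius norm dominates the operator norm. Hence, outside an event of probability $\delta$,
$$M\succeq-h\sqrt{2n_\star\ell}\;I.$$

Suppose this holds, $\mathcal E$ occurs, and there is an $(n+1)$-st conservative round $\tau\le T$. Exactly $n$ rounds have $\chi_t=1$, and all precede $\tau$. Hence $V_\tau\succeq(\lambda+an)I+M$. As $\lambda\ge1\ge a$, we have $\lambda+an\ge an_\star$, and so
$$\lambda_{\min}(V_\tau)\ge an_\star-h\sqrt{2n_\star\ell}=\sqrt{an_\star k_T}\ge k_T\ge k_\tau.$$
By Lemma 2.2(ii), round $\tau$ is not conservative, a contradiction. Therefore $|N_T^c|\le n\le n_\star$. ∎

### C.1 Proof of Lemma C.1

The function $f(z)=\cosh\sqrt z=\sum_{j\ge0}z^j/(2j)!$ is increasing and convex on $[0,\infty)$. Let $A$ be a fixed vector and $U$ a centered random vector with $\|U\|\le b$. The variable $Y=\|A\|^2+b^2+2\langle A,U\rangle$ is at least $\|A+U\|^2$. It lies between $(\|A\|-b)^2$ and $(\|A\|+b)^2$, and its mean is their midpoint. Bounding $f$ by its chord gives
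$$\mathbb E\cosh\|A+U\|\le\mathbb Ef(Y)\le\frac{\cosh(\|A\|-b)+\cosh(\|A\|+b)}2=\cosh b\,\cosh\|A\|\le e^{b^2/2}\cosh\|A\|.$$

Write $M_t=\sum_{i\le t}U_i$ and fix $s>0$. Applying this bound conditionally shows that $\cosh(s\|M_t\|)\exp\big(-\frac{s^2}2\sum_{i\le t}h_i^2\big)$ is a supermartingale starting at $1$. Thus
$$\mathbb Ee^{s\|M\|}\le2\,\mathbb E\cosh(s\|M\|)\le2e^{s^2v/2}.$$
Markov's inequality with $s=u/v$ proves the first claim.

For real $U$, the chord bound gives $\mathbb Ee^{-U}\le\cosh b$. The same argument with $e^{-sM_t}$ in place of $\cosh(s\|M_t\|)$ proves the second claim. ∎

## D Recovering the Constants in (4)

Increasing $c$ preserves (2) and does not alter the algorithm. We may therefore apply Theorem 3.2 with $c(1+2/C)^2$ in place of $c$. It then suffices to derive (4) from (3) when $c\ge1$, with $\gamma$ in place of $\gamma_C$.

Put $B=L/\sqrt\lambda$ and $g=c\log(c'd/\delta')\ge\log(4T)>1$. Then $\gamma^2=\beta_T^2dg$, so $\beta_T\le\gamma$ and $G\le2\gamma$. Also $r_\star\le LS\le\beta_TB$. We claim that
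$$K\Lambda\le\max\{2G^2\Lambda,\ 3\gamma^2B^2\}.\tag{12}$$

If $r_\star\le G$, this follows from $K\le G^2+r_\star^2$. Otherwise let $u=(\beta_TB/G)^2\ge r_\star^2/G^2>1$. Monotonicity of $u/\log(1+u)$ gives $K\le\beta_T^2B^2/\log(1+u)$. Moreover $B^2\le4dgu$, so
$$\Lambda\le d\log\big(4Tg(1+u)\big)\le d\big(2g-1+\log(1+u)\big).$$
Hence $K\Lambda\le\beta_T^2B^2d\big(1+\frac{2g-1}{\log2}\big)\le3\gamma^2B^2$, proving (12).

Since $p\le1/2$, we have $\sqrt{2/p}\le1/p$. Inserting (12) in (3) and using $\log(4/\delta)>1$ gives
$$\text{Term I}\le\Big(1+\frac2p\Big)G\sqrt{2T\Lambda}+\frac{(3\sqrt3+1)\gamma B}p\sqrt{T\log\frac4\delta}.$$
Finally, $(1+2/p)G\le\beta_T+\gamma(1+4/p)$, $\Lambda\le d\log(1+TL^2/\lambda)$, and $3\sqrt3+1<4\sqrt8$. This proves (4). ∎
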